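# Variational Inequalities with Linearized Constraints When the Operator Is Pseudomonotone Only on the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Half-space methods for variational inequalities linearize a convex constraint and therefore evaluate the operator at infeasible points. We ask what is lost if the operator is Lipschitz everywhere but pseudomonotone only on the feasible set. The data are normalized on the unit ball, the constraint has a Lipschitz derivative, and the origin satisfies it with margin $\sigma$. We count the evaluations needed to make the constraint violation and the gap at most $\varepsilon$. In $\mathbb R^d$, with $d\ge3$ fixed and $\varepsilon,\sigma$ small, this number is $\min\{\varepsilon^{2-d},\log(1/\sigma)\}$, up to constant factors and an additive term $\log^2(1/\varepsilon)$. Uniformly in $\sigma$, the assumption thus saves exactly one dimension over arbitrary Lipschitz operators. In $p$-uniformly convex, uniformly smooth Banach spaces, $O(\varepsilon^{-4p}\sigma^{-p/(p+2)})$ evaluations suffice. The power of $\sigma$ is optimal in $\ell_p$, $2\le p<\infty$, for each fixed small $\varepsilon$. Both lower bounds hold for randomized methods, and for operators that are affine and monotone within a fixed distance of the feasible set.

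**Keywords:** variational inequality problem; pseudomonotone operator; half-space relaxation; Slater condition; oracle complexity; Banach space

## 1. Introduction

Let $E$ be a real Banach space, let $C\subset E$ be nonempty, closed and convex, and let $F:E\to E^*$. The variational inequality problem (VIP) asks for $x^*\in C$ with

$$\langle Fx^*,v-x^*\rangle\ge0\qquad\forall v\in C.\tag{1}$$

In a Hilbert space, the extragradient method of Korpelevich [1] solves (1) for monotone Lipschitz $F$ with two projections onto $C$ per iteration. Tseng's method [2],

$$z_n=P_C(u_n-\lambda Fu_n),\qquad u_{n+1}=z_n-\lambda(Fz_n-Fu_n),\tag{2}$$

needs one. When $C=\{g\le0\}$ for a convex function $g$, Fukushima [3] avoided projecting onto $C$ altogether by using the half-spaces

$$C_n=\{v: g(u_n)+\langle g'(u_n),v-u_n\rangle\le0\}.\tag{3}$$

Such relaxations were later studied in Banach spaces [4]. Maluleka, Ugwunnadi, Aphane, Abass and Khan [5] combine them with (2), inertia and a Halpern step in $p$-uniformly convex, uniformly smooth spaces. Their hypothesis (L2) introduces $F$ as a map on $C$, but requires pseudomonotonicity on $E$. Their proof applies this property at points $z_n\in C_n$, which need not be feasible.

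With exact projections the distinction is harmless, since the extragradient method evaluates $F$ only on $C$. With (3) it raises the following question.

**Question 1:** Suppose that $C$ is accessible only through linearizations of $g$. How many evaluations are needed to solve (1) approximately if $F$ is Lipschitz on $E$ but pseudomonotone only on $C$?

The known complexity results do not answer it. Zhang, He and Muehlebach [6] obtain $O(\varepsilon^{-2})$ for monotone problems with linearized constraints, without knowledge of the multipliers. Yao et al. [7] continue this study for operators monotone on all of $\mathbb R^d$. Anagnostides et al. [8] solve problems with a Minty solution in time polynomial in $d$ and $\log(1/\varepsilon)$, over a well-bounded convex body.

The closest negative result known to us is due to Zhang et al. [9]. They show that zero-respecting methods cannot approximate the optimal value of a convex simple bilevel problem from both sides. That problem becomes tractable once nearly feasible points with better than optimal value are accepted. Our accuracy criterion already accepts such points.

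We answer Question 1 in terms of the margin $\sigma$ by which the origin satisfies the constraint, under the normalization in Assumption 1. In $\mathbb R^d$, with $d\ge3$ fixed and $\varepsilon$ small, Theorem 1 and Corollary 1 give the following costs, uniformly in $\sigma$.

| Pseudomonotonicity assumed | Number of evaluations |
|---|---|
| on the whole space | $O(\log^2(1/\varepsilon))$ |
| on $C$ | $\Theta(\varepsilon^{2-d})$ |
| nowhere | $\Theta(\varepsilon^{1-d})$ |

The first and last rows follow from the methods of [8] and [10–12]. To our knowledge, the middle row is new. It arises because a convex constraint can hide the position of $C$ within a hyperplane. A method must then solve a general Brouwer problem in that hyperplane.

In infinite dimensions the dependence on $\sigma$ can be polynomial. Theorem 2 shows that in $\ell_p$, $2\le p<\infty$, the cost at a fixed small accuracy has exact order $\sigma^{-p/(p+2)}$ as $\sigma\to0$. Under global pseudomonotonicity it is bounded independently of $\sigma$. We do not use the convergence theorem of [5], and we omit the fixed-point constraint considered there.

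## 2. Preliminaries

We write $B$ for the closed unit ball and $t_+=\max\{t,0\}$. The space $\mathbb R^d$ is Euclidean, and $P_D$ is the metric projection onto a closed convex set $D\subset\mathbb R^d$. An operator $F$ is *pseudomonotone on* $C$ if, for $x,z\in C$,

$$\langle Fx,z-x\rangle\ge0\implies\langle Fz,z-x\rangle\ge0.$$

For $p\ge2$, put $q=p/(p-1)$ and $\psi=\frac1p\|\cdot\|^p$. In a smooth space, $J_p=\psi'$ is the duality mapping.

**Lemma 1** ([13]; see also [5, Lemma 2]). *Let $E$ be $p$-uniformly convex and uniformly smooth. There is $\pi_p\in(0,1/p]$ such that*

$$\psi(x)-\psi(u)-\langle J_pu,x-u\rangle\ge\pi_p\|x-u\|^p\qquad\forall x,u\in E.$$

Consequently, let $\phi$ be convex and continuous, and let $u$ minimize $\psi+\phi$ on a closed convex set $S$. The optimality condition $\langle J_pu,x-u\rangle+\phi(x)-\phi(u)\ge0$ gives

$$(\psi+\phi)(x)\ge(\psi+\phi)(u)+\pi_p\|x-u\|^p\qquad\forall x\in S.\tag{4}$$

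The next lemma is standard. Part (ii) is the separating step of Iusem and Svaiter [14].

**Lemma 2.** *Let $E$ be reflexive and let $C\subset B$ be nonempty, closed and convex. Let $F$ be $L$-Lipschitz and pseudomonotone on $C$.*

(i) *There is $x^*\in C$ with $\langle Fz,z-x^*\rangle\ge0$ for all $z\in C$.*

(ii) *Let $x,v\in C$, $0<\gamma\le8L$ and $\langle Fx,x-v\rangle\ge\gamma$. Then $z=x+\frac{\gamma}{8L}(v-x)$ satisfies $\langle Fz,x-z\rangle\ge\gamma^2/(16L)$.*

**Proof.** (i) By Brouwer's theorem, the VIP on the convex hull of finitely many points $z_i\in C$ has a solution. By pseudomonotonicity, it satisfies the required inequality for each $z_i$. Weak compactness of $C$ completes the argument.

(ii) Since $\|x-v\|\le2$, we have $\langle Fz,x-v\rangle\ge\gamma/2$. Multiply by $\gamma/(8L)$. □

We need a composite form of the method of Nemirovskii and Nesterov [15]; see also [16]. We include a proof that covers infinite dimensions.

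**Lemma 3.** *Let $E$ be as in Lemma 1 and let $g$ be convex with a $1$-Lipschitz derivative. Let a nonempty closed convex set $S\subset B$ and a continuous convex function $\phi$ be given, and put $f=\phi+g_+$. With $N$ evaluations of $(g,g')$ one can find $x\in S$ such that*

$$f(x)\le\min_Sf+2\pi_p^{-1}N^{-1-2/p}.$$

**Proof.** The convex function $f_y(x)=\phi(x)+(g(y)+\langle g'(y),x-y\rangle)_+$ satisfies $f_y\le f\le f_y+\frac12\|\cdot-y\|^2$. Put $\gamma=\pi_pN^{2/p-1}$, $a_k=\gamma k$ and $A_k=\gamma k(k+1)/2$. Start from $x_0=u_0=\arg\min_S\psi$ and define

$$y_k=\frac{A_{k-1}x_{k-1}+a_ku_{k-1}}{A_k},\quad u_k=\arg\min_S\Big(\psi+\sum_{i\le k}a_if_{y_i}\Big),\quad x_k=\frac{A_{k-1}x_{k-1}+a_ku_k}{A_k}.$$

Let $m_k$ be the minimum attained at $u_k$, and let $r_k=\|u_k-u_{k-1}\|$. Since $a_k^2/(2A_k)\le\gamma$, convexity and (4) give

$$A_kf(x_k)\le A_{k-1}f(x_{k-1})+a_kf_{y_k}(u_k)+\gamma r_k^2,\qquad m_k\ge m_{k-1}+a_kf_{y_k}(u_k)+\pi_pr_k^p.$$

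The quantity $\gamma r^2-\pi_pr^p$ is nonpositive for $r\ge N^{-1/p}$, and at most $\pi_p/N$ otherwise. Summing over $k$, we obtain

$$A_Nf(x_N)\le m_N+\pi_p\le A_N\min_Sf+1.$$

Finally, $A_N\ge\pi_pN^{1+2/p}/2$. □

A *separation oracle* for $C\subset\mathbb R^d$ either confirms that $x\in C$ or returns $\nu\ne0$ with $\langle\nu,v-x\rangle\le0$ for all $v\in C$.

**Lemma 4** (ellipsoid method [17,18]). *Fix $d\ge2$.*

(i) *There is $\theta_d<1$ with the following property. If $a+AB$ is an ellipsoid, $x\in a+\frac1{2d}AB$ and $\nu\neq0$, then $\{v\in a+AB:\langle\nu,v-x\rangle\le0\}$ lies in an ellipsoid of volume at most $\theta_d\operatorname{vol}(a+AB)$.*

(ii) *Let $C$ be closed and convex with $rB\subset C\subset B$, and let $0<\delta\le1/2$. A point of $C$ that minimizes a given linear functional of norm at most $1$ to within $\delta$ can be found with $O(\log\frac1{r\delta})$ calls to a separation oracle.*

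A *Brouwer function* is a map $f:\{0,\dots,n\}^k\to\{0,\pm e_1,\dots,\pm e_k\}$ with two properties. First, $x+f(x)$ always belongs to the grid. Second, no two points at $\ell_\infty$-distance $1$ carry opposite nonzero values.

**Lemma 5** (Chen–Deng [11], Chen–Teng [12]). *Fix $k\ge2$. Every Brouwer function has a zero, and a deterministic algorithm finds one with $O(n^{k-1})$ evaluations. A randomized algorithm that finds one with probability at least $2/3$ for every Brouwer function needs $\Omega(n^{k-1})$ evaluations.*

**Lemma 6** (Benyamini–Sternfeld [19]). *In every infinite-dimensional normed space, there is a Lipschitz retraction of the unit ball onto the unit sphere.*

## 3. Main Results

**Assumption 1.** For $0\le\sigma\le1$, the class $\mathcal P(\sigma)$ consists of the pairs $(F,g)$ with the following properties.

- **(A1)** $g:E\to\mathbb R$ is convex and differentiable, $g$ and $g'$ are $1$-Lipschitz, and $g(0)\le-\sigma$.
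- **(A2)** $F:E\to E^*$ is $1$-Lipschitz and weakly sequentially continuous, and $\|Fx\|\le1$ on $B$.
- **(A3)** $F$ is pseudomonotone on $C=\{x\in B:g(x)\le0\}$.

**Definition 1.** A point $x\in B$ is an *$\varepsilon$-solution* if

$$g(x)\le\varepsilon\qquad\text{and}\qquad\langle Fx,x-v\rangle\le\varepsilon\quad\forall v\in C.\tag{5}$$

A *query* at any $x\in E$ returns $(Fx,g(x),g'(x))$. A *method* knows $E$, $\varepsilon$ and $\sigma$, and chooses its queries and output from the previous answers. All other computations are free.

Let $N_E(\varepsilon,\sigma)$ be the least $N$ such that a deterministic method finds an $\varepsilon$-solution of every problem in $\mathcal P(\sigma)$ with at most $N$ queries. Define $N_E^{\rm ran}(\varepsilon,\sigma)$ in the same way for randomized methods with success probability at least $2/3$ on each problem. The points produced by a randomized method are assumed to be random variables. We may assume that a method stops after $N$ queries whatever answers it receives.

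The following algorithm evaluates $F$ only at feasible points. Its two minimizations are carried out by Lemma 3.

---

**Algorithm 1.** Half-space method for $E$ as in Lemma 1 and $0<\varepsilon,\sigma\le1$.

**Initialization:** Put $\eta=\varepsilon^2/256$, $\tau=\pi_p\eta^p$, $\Psi=\psi+g_+/(\sigma\eta)$, $S_1=B$ and $n=1$.

**Step 1.** Find $a_n\in S_n$ with $\Psi(a_n)\le\min_{S_n}\Psi+\tau$. Put $x_n=a_n/(1+\eta)$.

**Step 2.** Let $V_n=\{v\in B:\langle Fx_n,x_n-v\rangle\ge\varepsilon\}$. If $V_n=\emptyset$, return $x_n$. Otherwise find $b_n\in V_n$ with $g(b_n)_+\le\min_{V_n}g_++\sigma\eta$. If $g(b_n)>\sigma\eta$, return $x_n$.

**Step 3.** Put $v_n=b_n/(1+\eta)$, $z_n=x_n+\frac{\varepsilon}{16}(v_n-x_n)$ and

$$S_{n+1}=\{x\in S_n:\langle Fz_n,x-z_n\rangle\le0\}.$$

Increase $n$ by one and go to Step 1.

---

**Remark 1.** A point of $B$ within $\varepsilon/3$ of a solution of (1) satisfies (5). Our lower bounds therefore also apply to approximation in norm.

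**Remark 2.** Weak sequential continuity is hypothesis (L3) of [5]. Our upper bounds do not use it. We include it so that the lower bounds hold under it.

**Lemma 7.** *For $(F,g)\in\mathcal P(\sigma)$, Algorithm 1 returns an $\varepsilon$-solution in $C$ after at most $K\varepsilon^{-4p}\sigma^{-p/(p+2)}$ queries, where $K$ depends only on $p$ and $\pi_p$.*

**Proof.** By convexity and $g(0)\le-\sigma$,

$$a\in B,\quad g(a)\le\sigma\eta\quad\Longrightarrow\quad a/(1+\eta)\in C.\tag{6}$$

Take $x^*$ from Lemma 2(i), and suppose inductively that $x^*\in S_n$. Then $\Psi(a_n)\le\frac1p+\tau\le1$, so $x_n\in C$ by (6). If the algorithm stops in Step 2, then $V_n\cap C=\emptyset$, and $x_n$ satisfies (5).

Otherwise $v_n\in C$ and $\langle Fx_n,x_n-v_n\rangle\ge\varepsilon-\eta\ge\varepsilon/2$. Thus $z_n\in C$ and $x^*\in S_{n+1}$. Lemma 2(ii) gives $\langle Fz_n,x_n-z_n\rangle\ge4\eta$, so $\operatorname{dist}(x_n,S_{n+1})\ge4\eta$.

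Let $u_n$ minimize $\Psi$ on $S_n$. By (4), $\|a_n-u_n\|\le\eta$, and hence $\|x_n-u_n\|\le2\eta$. It follows that $\|u_{n+1}-u_n\|\ge2\eta$. Applying (4) again gives $\Psi(u_{n+1})\ge\Psi(u_n)+\tau$.

All these values lie in $[0,1/2]$, so there are at most $1/\tau$ rounds. By Lemma 3, each round costs $O((\sigma\eta\tau)^{-p/(p+2)})$ queries. The total power of $1/\varepsilon$ is $2p+2p(p+1)/(p+2)\le4p$. □

In finite dimensions, the dependence on $\sigma$ can be removed.

**Lemma 8.** *Let $d\ge3$, $0<\varepsilon\le1/2$ and $0\le\sigma\le1$, with $\log(1/0)=\infty$. Then*

$$N_{\mathbb R^d}(\varepsilon,\sigma)\le K_d\big(\min\{\varepsilon^{2-d},\log(1/\sigma)\}+\log^2(1/\varepsilon)\big).$$

**Proof.** One query gives a separation oracle for $C$. Put $\delta=\varepsilon/4$, and choose an integer $M$ of order $\varepsilon^{2-d}$ with $\theta_d^M\le\delta^d$.

Maintain an ellipsoid $a+AB\supset C$, starting from $B$. In each round, test the $2d$ points $a\pm\frac1{2d}Ae_i$. If one is infeasible, shrink the ellipsoid by Lemma 4(i). Stop when all are feasible or after $M$ shrinkings. Since $\sigma B\subset C$, there are $O(\min\{M,1+\log(1/\sigma)\})$ rounds.

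*Case 1: all test points are feasible.* Then $a+rAB\subset C$ for $r=1/(2d^{3/2})$, and so $\|A\|\le1/r$. Replace $C$ by $A^{-1}(C-a)$ and $F$ by $A^{\mathsf T}F(a+A\,\cdot)$. This preserves pseudomonotonicity and the second condition in (5). Now $rB\subset C\subset B$, and $F$ is $L$-Lipschitz and bounded by $L=r^{-2}$ on $C$.

We use extragradient cuts in the ellipsoid method, as in [8]. Take $x^*$ from Lemma 2(i), and put

$$\eta=\frac{\varepsilon^2}{256L^2},\qquad W=(1-\eta)x^*+\eta rB\subset C.$$

Start from $B$, and let $x$ be the center of the current ellipsoid. If $x\notin C$, cut with the separation oracle. If $x\in C$, use Lemma 4(ii) to find $v\in C$ minimizing $\langle Fx,\cdot\rangle$ to within $\varepsilon/2$. If $\langle Fx,x-v\rangle\le\varepsilon/2$, then $x$ is a feasible $\varepsilon$-solution. Otherwise Lemma 2 gives $z\in C$ with

$$\langle Fz,x-w\rangle\ge\frac{\varepsilon^2}{64L}-2\eta L>0\qquad\forall w\in W,$$

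and we cut through $x$ with normal $Fz$.

Every cut retains $W$. Hence the process stops after $O(\log(1/\varepsilon))$ cuts, each costing $O(\log(1/\varepsilon))$ queries.

*Case 2: there were $M$ shrinkings.* In this case $M=O(\log(1/\sigma))$, so it suffices to finish with $O(\varepsilon^{2-d})$ queries. The ellipsoid contains $0$ and has a semi-axis of length at most $\delta$. Thus $C$ lies within $2\delta$ of a known linear subspace $H$ of dimension $k=d-1$.

Query a $\sqrt\delta$-net of $B\cap H$, and let $\hat g$ be the maximum of the resulting linearizations. This takes $O(\delta^{-k/2})=O(\delta^{1-k})$ queries, and $g-\delta/2\le\hat g\le g$ on $B\cap H$. The known convex set

$$D=\{x\in B\cap H:\hat g(x)\le2\delta\}$$

contains $P_HC$, and $g\le\varepsilon$ on $D$.

The map $Ty=P_Dy-P_HF(P_Dy)$ is a $2$-Lipschitz self-map of the cube $[-2,2]^k\subset H$. Take a grid in this cube whose mesh has order $\delta$ and is at most $\delta/(2k)$. Label a grid point $y$ by $0$ if $\|Ty-y\|\le\delta$. Otherwise label it by $\pm e_i$, according to the index and sign of a coordinate of $Ty-y$ of largest modulus. That modulus exceeds $\delta/\sqrt k$, so neighbors cannot have opposite labels. No label points out of the cube.

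By Lemma 5, we find $y$ with $\|Ty-y\|\le\delta$ using $O(\delta^{1-k})$ queries. Put $x=P_Dy$. For $w\in D$,

$$\langle Fx,x-w\rangle=\langle x-y,x-w\rangle+\langle y-Ty,x-w\rangle\le2\delta.$$

Taking $w=P_Hv$ gives $\langle Fx,x-v\rangle\le4\delta=\varepsilon$ for every $v\in C$. □

The matching lower bound needs two constructions. The first places a Brouwer problem inside a small ball.

**Lemma 9.** *Let $k\ge2$, $y_0\in\mathbb R^k$ and $\kappa>0$. Each Brouwer function $f$ on $\{0,\dots,n\}^k$ determines a map $\Phi:\mathbb R^k\to\mathbb R^k$ with the following properties.*

(a) *The Lipschitz constant of $\Phi$ is bounded in terms of $k$ alone, and $\|\Phi(y)-(y-y_0)\|\le\kappa/2$.*

(b) *$\Phi(y)=y-y_0$ if $\|y-y_0\|\ge\kappa$. Hence $\langle\Phi(y),y-y_0\rangle\ge-\kappa\|\Phi(y)\|$ for all $y$.*

(c) *$\Phi(y)$ can be computed from $2^k$ values of $f$. If $\|\Phi(y)\|<\kappa/(3kn)$, one of these values is zero.*

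**Proof.** Let $Q$ be the cube with center $y_0$ and diameter $\kappa$. Place the grid in $Q$, with mesh $\theta=\kappa/(n\sqrt k)$. Let $\tilde f$ be the multilinear interpolation of $f$. Then $T=I+\theta\tilde f$ maps $Q$ into itself, with Lipschitz constant bounded in terms of $k$. On a cell with no zero vertex we have $\|\tilde f\|_1=1$, so $\|Ty-y\|\ge\kappa/(kn)$ there.

Define

$$\chi(y)=\big(1-2\operatorname{dist}(y,Q)/\kappa\big)_+,\qquad\Phi(y)=y-y_0-\chi(y)(TP_Qy-y_0).$$

Properties (a) and (b) follow directly. Since $y-\Phi(y)\in Q$, we have $\operatorname{dist}(y,Q)\le\|\Phi(y)\|$. The identity

$$P_Qy-TP_Qy=(P_Qy-y)+\Phi(y)-(1-\chi(y))(TP_Qy-y_0)$$

then gives $\|P_Qy-TP_Qy\|\le3\|\Phi(y)\|$. This proves (c). □

The second construction hides a feasible point. It uses a homogeneous version of the nested-interval functions of Nemirovsky and Yudin [18]. Write $x=(y,s)\in\mathbb R^{d-1}\times\mathbb R$, $t=y_1$ and $y_0=e_1/2$.

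**Lemma 10.** *Let $m\ge1$ and $0<\kappa\le1/2$. There are convex $C^\infty$ functions $g_\xi$ and $g_{\xi,b}$ on $\mathbb R^d$, indexed by $\xi\in\{\pm1\}^m$ and by $b\in\mathbb R^{d-1}$ with $\|b-y_0\|=1/4$. They and their gradients are $1$-Lipschitz, and the following hold.*

(a) *$g_{\xi,b}(0)\le-e^{-Km}$ with $K=K(d,\kappa)$. Also $g_{\xi,b}(b,s_b)\le0$ for some $s_b$ with $|s_b|\le8^{-m}$.*

(b) *If $g_{\xi,b}(y,s)\le0$, then $\operatorname{dist}(y,[0,b])\le\kappa$.*

(c) *Run a method with $N$ queries on $(F,g_\xi)$, where $F$ is fixed and $\xi$ is uniformly random. With probability at least $1-2N/m$, the functions $g_\xi$ and $g_{\xi,b}$ have the same values and gradients at all query points, for every $b$.*

**Proof.** For $0\le i\le m$, put $r_i=8^{-m-i}$ and

$$a_i=\tfrac12\sum_{l=1}^i\xi_lr_{l-1},\qquad h_i(x)=4^{-i}\big(|s-a_it|-r_it\big).$$

Then

$$|a_j-a_i|+r_j\le r_i\qquad(j>i).\tag{7}$$

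Set $\lambda=\kappa4^{-m}r_m/18$, $\eta=\kappa\lambda r_m/400$ and

$$\phi(y)=2\|y\|-6t-\kappa/2,\qquad\phi_b(y)=\operatorname{dist}(y,[0,b])-\kappa.$$

The functions

$$G_\xi=\max\{h_0-\lambda,\dots,h_m-\lambda,\ \lambda\phi,\ -\lambda/2\},\qquad G_{\xi,b}=\max\{G_\xi,\lambda\phi_b\}$$

are convex and $2$-Lipschitz. Fix a smooth even probability density supported in $B$, and rescale it to $\eta B$. Convolving either function $G$ with it gives a smooth convex $\tilde G$ with $G\le\tilde G\le G+2\eta$, whose gradient is $O(1/\eta)$-Lipschitz. Define the corresponding $g$ as $c_d\eta\tilde G$, with $c_d>0$ small enough that $g$ and $g'$ are $1$-Lipschitz.

Put $s_b=a_mb_1$. By (7), every $h_i$ is nonpositive at $0$ and at $(b,s_b)$. Since $\|b\|\le3/4$ and $b_1\ge1/4$, we have $G_{\xi,b}\le-\lambda\kappa/2$ at both points. Hence $g_{\xi,b}\le-c_d\eta\lambda\kappa/4$ there, which proves (a). Property (b) follows from $\tilde G_{\xi,b}\ge\lambda\phi_b$.

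For (c), note that $g(x)$ and $g'(x)$ depend only on the restriction of $G$ to $x+\eta B$. Since $\phi_b(y)\le\|y\|-\kappa$,

$$\phi_b(y)>\phi(y)\quad\Longrightarrow\quad t>\kappa/12\ \text{ and }\ \phi_b(y)\le6t.\tag{8}$$

Call a query *central* if $|t|,|s|\le\lambda/16$. On the $\eta$-ball around it, $h_i-\lambda\le-\lambda/2$ for all $i$, and $\phi_b\le\phi$ by (8). Its answer is therefore the same for all the functions $g_\xi$ and $g_{\xi,b}$.

Now let a noncentral query $x$ lie outside the wedge

$$W_i=\{|s-a_it|\le3r_i|t|\}.$$

Considering the cases $|t|\ge\lambda/32$ and $|t|<\lambda/32$ separately, we get $|s-a_it|\ge r_m\lambda/32\ge12\eta$. Thus every point of $x+\eta B$ satisfies $D:=|s-a_it|\ge2r_i|t|$. At such a point, (7) gives

$$h_j\le4^{-j}\cdot\tfrac32D\le\tfrac12\,4^{-i}D\le h_i\qquad(j>i).$$

If also $\phi_b>\phi$ there, then (8) gives

$$h_i-\lambda\ge4^{-m}r_mt-\lambda=\lambda(18t/\kappa-1)\ge6\lambda t\ge\lambda\phi_b.$$

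So the answer at $x$ is the same for $g_\xi$ and all $g_{\xi,b}$, and is determined by $\xi_1,\dots,\xi_i$.

We expose the bits of $\xi$ in order, as they are needed. At a noncentral query, expose new bits until the query is outside one of the wedges determined so far, or until no bits remain. Given $\xi_1,\dots,\xi_i$, the two possible wedges $W_{i+1}$ meet only where $t=s=0$, because $6r_{i+1}<r_i$. Each new bit therefore ends the exposure with conditional probability at least $1/2$.

The expected total number of exposed bits is at most $2N$. By Markov's inequality, all $m$ bits are exposed with probability at most $2N/m$. Otherwise every query is central or outside some $W_i$, which proves (c). □

**Theorem 1.** *Let $d\ge3$. There are $c,K>0$, depending only on $d$, such that for $0<\varepsilon\le c$ and $0\le\sigma\le c$,*

$$c\min\Big\{\varepsilon^{2-d},\log\frac1\sigma\Big\}\le N^{\rm ran}_{\mathbb R^d}(\varepsilon,\sigma)\le N_{\mathbb R^d}(\varepsilon,\sigma)\le K\Big(\min\Big\{\varepsilon^{2-d},\log\frac1\sigma\Big\}+\log^2\frac1\varepsilon\Big).$$

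*The lower bound holds even if $g$ is $C^\infty$ and $F$ agrees on $C+cB$ with one fixed strongly monotone affine map.*

**Proof.** The upper bound is Lemma 8. For the lower bound, put $k=d-1$. Let $\omega$ be uniform on the unit sphere of $\mathbb R^k$, and let $b=y_0+\omega/4$. Since $k\ge2$, we can fix $\kappa=\kappa(d)\in(0,1/2]$ with

$$\mathbb P\big(\operatorname{dist}(y_0,[0,b])\ge3\kappa\big)\ge0.99,\qquad\mathbb P(\omega_1>-8\kappa)\le0.51.\tag{9}$$

Let $f$ be a Brouwer function on $\{0,\dots,n\}^k$, with $n$ large, and take $\Phi$ from Lemma 9. Define

$$F(y,s)=\mu\,(\Phi(y),s),$$

where $\mu=\mu(d)>0$ is small enough for (A2). Apply Lemma 10 with $m=200n^{d-2}$, and call its constant $K_1$. Suppose that

$$\sigma\le e^{-K_1m},\qquad\varepsilon\le\frac{\mu\kappa^2}{6kn}.\tag{10}$$

Suppose that the first event in (9) occurs. By Lemma 10(b), the feasible set $C$ of $g_{\xi,b}$ satisfies $\|y-y_0\|\ge\kappa$ on $C+\kappa B$. On that set $Fx=\mu(x-(y_0,0))$. Thus $(F,g_{\xi,b})\in\mathcal P(\sigma)$.

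Consider a method with $N\le n^{d-2}$ queries that succeeds with probability at least $2/3$ on these problems, for every $f$. Choose $\xi$, $\omega$ and its random seed independently. Its run on $(F,g_{\xi,b})$ succeeds with probability at least $0.66$.

Let $x=(y,s)$ be the output of the run on $(F,g_\xi)$ with the same seed. This point is independent of $\omega$. By Lemma 10(c), the two runs coincide with probability at least $0.99$. Let $Z$ be the event that $\|\Phi(y)\|<\kappa/(3kn)$.

Suppose that $Z$ fails and $\langle\Phi(y),\omega\rangle\le-8\kappa\|\Phi(y)\|$. The point $v=(b,s_b)$ belongs to $C$. Lemma 9(b) gives, for large $n$,

$$\langle Fx,x-v\rangle\ge\mu\big(\kappa\|\Phi(y)\|-s_b^2/4\big)\ge\mu\Big(\frac{\kappa^2}{3kn}-64^{-m}\Big)>\varepsilon.$$

So $x$ is not an $\varepsilon$-solution. By (9) and rotational invariance,

$$0.66\le0.01+\mathbb P(Z)+0.51,$$

that is, $\mathbb P(Z)\ge0.14$.

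By Lemma 9(c), simulating the run on $(F,g_\xi)$ finds a zero of $f$ with probability at least $0.14$, using $2^k(N+1)$ values of $f$. Eight independent repetitions raise this probability above $2/3$. Lemma 5 therefore gives $N=\Omega(n^{d-2})$.

Finally, take the largest $n$ allowed by (10). It is large when $\varepsilon$ and $\sigma$ are small, and $n^{d-2}$ has order $\min\{\varepsilon^{2-d},\log(1/\sigma)\}$. □

We now turn to infinite dimensions. The constraint in the next proof adapts the smoothed maximum of Guzmán and Nemirovski [20]. We give its last term a small coefficient, so that the last hidden coordinate must move by a constant amount. A Lipschitz operator can then depend on that coordinate.

**Theorem 2.** *Let $2\le p<\infty$ and $0<\varepsilon,\sigma\le1$.*

(i) *If $E$ is $p$-uniformly convex and uniformly smooth, then $N_E(\varepsilon,\sigma)\le K\varepsilon^{-4p}\sigma^{-p/(p+2)}$, where $K=K(p,\pi_p)$.*

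(ii) *There is $\varepsilon_p>0$ such that, for $\varepsilon\le\varepsilon_p$,*

$$N^{\rm ran}_{\ell_p}(\varepsilon,\sigma)\ge\big\lfloor(80000\,p\,\sigma)^{-p/(p+2)}\big\rfloor.\tag{11}$$

*This holds even if $F$ is constant on $C+\frac1{50}B$. In particular, $N^{\rm ran}_{\ell_p}(\varepsilon,0)=\infty$ for $\varepsilon\le\varepsilon_p$.*

**Proof.** Part (i) is Lemma 7. For (ii), let $m$ be the right-hand side of (11). We may assume that $m\ge1$. Fix a randomized method with $m-1$ queries. Write $\ell_p$ as the $\ell_p$-sum $\mathbb R\oplus\ell_p\oplus\ell_p$, with points $x=(t,y,w)$. Put $\alpha=m^{-1/p}$ and $\delta=\alpha/(400m)$.

*The constraint.* For a finite vector $z$, define

$$S(z)=\max\Big\{\langle\zeta,z\rangle-\tfrac\delta2\|\zeta\|_q^2:\ \zeta\ge0,\ \textstyle\sum_i\zeta_i=1\Big\}.$$

Then $\max_iz_i-\delta/2\le S(z)\le\max_iz_i$. The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [21]. Hence $S'(z)$ is the unique maximizer, and $S'$ is $(p-1)/\delta$-Lipschitz from $\ell_p$ to $\ell_q$.

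On the simplex, the partial derivatives of $\frac12\|\cdot\|_q^2$ lie in $[0,1]$. If $z_l<z_i-\delta$, moving mass from $l$ to $i$ increases the objective. The maximizer therefore satisfies

$$z_l<z_i-\delta\quad\Longrightarrow\quad\zeta_l=0.\tag{12}$$

For indices $j_1<\dots<j_m$ to be chosen later, put

$$z_i=-y_{j_i}-4i\delta\quad(i<m),\qquad z_m=-\alpha y_{j_m}-4m\delta,$$

and

$$g_i(x)=\frac{\delta}{2p}\Big(\alpha t+S(z_1,\dots,z_i)-\frac\alpha{100}\Big),\qquad g=g_m.$$

Both $g$ and $g'$ are $1$-Lipschitz, and

$$g(0)\le-\frac{\delta\alpha}{200p}=-\frac{m^{-1-2/p}}{80000p}\le-\sigma.$$

So (A1) holds. The bound $S\ge z_m-\delta/2$ shows that

$$t-y_{j_m}\le0.03\qquad\text{on }C.\tag{13}$$

Put $y^*=\frac14\big(\alpha\sum_{i<m}e_{j_i}+e_{j_m}\big)$. At $y=y^*$ every $z_i$ is at most $-\alpha/4$. Hence

$$(1/4,y^*,w')\in C\qquad\text{whenever }\|w'\|\le1/4.\tag{14}$$

Finally, if $|y_j|\le\delta$ for all $j\ge j_i$, then $z_l<z_i-\delta$ for all $l>i$. By (12), $g$ and $g_i$ then have the same value and derivative at $x$.

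*The operator.* Compose the retraction of Lemma 6 with the radial retraction onto $B$. This gives a Lipschitz map $\rho$ from $\ell_p$ to its unit sphere, with $\rho(w)=w/\|w\|$ for $\|w\|\ge1$. Since $p\ge2$, $J_p$ is Lipschitz on $B$. Thus $\Gamma(w)=8J_p\rho(8w)$ is Lipschitz and has norm $8$. Moreover $\langle\Gamma(w),w\rangle\ge-1$ for all $w$, so

$$\langle\Gamma(w),w-w'\rangle\ge1\qquad\text{for }w'=-\rho(8w)/4.\tag{15}$$

For integers $n_1<n_2<\cdots$ to be chosen later, define $R:\ell_p\to\ell_p$ as follows. It keeps the first $n_1$ coordinates, and retracts each block $(n_l,n_{l+1}]$ radially onto the ball of radius $2^{-l}$. This map is $2$-Lipschitz and takes weakly convergent sequences to norm convergent ones.

With $\chi(u)=\min\{1,(10u-1)_+\}$, put

$$Fx=\mu\Big(-1,\ 0,\ \chi\big(t-(y_{j_m}-\delta)_+\big)\Gamma(Rw)\Big),\qquad F_0x=\mu\big(-1,\ 0,\ \chi(t)\Gamma(w)\big).$$

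For small $\mu=\mu(p)>0$, the operator $F$ satisfies (A2). By (13), $Fx=\mu(-1,0,0)$ on $C+\frac1{50}B$, so (A3) holds too. Also $Fx=F_0x$ whenever $|y_{j_m}|\le\delta$ and $Rw=w$.

*Choice of the indices.* Define a reference run in which the $i$th query $x^i=(t^i,y^i,w^i)$ is answered from $(F_0,g_i)$. Denote its output by $x^m$. The point $x^i$ depends only on the random seed and on $j_1,\dots,j_{i-1}$. The coordinates of a vector in $\ell_p$ tend to zero, so we can successively fix $j_i>j_{i-1}$ with

$$\mathbb P\Big(\sup_{j\ge j_i}|y^i_j|>\delta\Big)\le\frac1{4m}\qquad(1\le i\le m).$$

The tails of a vector in $\ell_p$ also tend to zero in norm. We can therefore fix $n_1<n_2<\cdots$ with

$$\mathbb P\Big(\max_{i\le m}\big\|(w^i_j)_{j>n_l}\big\|>2^{-l}\Big)\le2^{-l-2}\qquad(l\ge1).$$

With probability at least $1/2$, none of these exceptional events occurs. In that case, by induction on $i$, the run on $(F,g)$ equals the reference run. Its output $x=(t,y,w)$ satisfies $Fx=F_0x$.

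Suppose that $x\in B$, and take $v=(1/4,y^*,w')\in C$ from (14) and (15). Then

$$\langle Fx,x-v\rangle\ge\mu\big(\tfrac14-t+\chi(t)\big)\ge\mu/20.$$

The last inequality is clear for $t\le1/5$, and $\chi(t)=1$ for $1/5\le t\le1$. With $\varepsilon_p=\mu/21$, the method succeeds with probability at most $1/2$. This proves (11). □

We finish by comparing (A3) with a weaker and a stronger hypothesis.

**Corollary 1.** *Let $0\le\sigma\le1$.*

(i) *Fix $d\ge3$ and drop (A3). For small $\varepsilon$, the deterministic and randomized complexities in $\mathbb R^d$ have order $\varepsilon^{1-d}$.*

(ii) *Let $0<\varepsilon\le1/2$, and replace (A3) by pseudomonotonicity on $\{x\in B:g(x)\le\varepsilon/2\}$. Then $O(\log^2(1/\varepsilon))$ queries suffice in $\mathbb R^d$ for fixed $d\ge3$, and $O(\varepsilon^{-4p-1})$ suffice in the spaces of Theorem 2(i). Neither bound depends on $\sigma$.*

**Proof.** (i) Case 2 of Lemma 8 does not use (A3). Running it with $H=\mathbb R^d$ and $k=d$ gives the upper bound. For the lower bound, take $g\equiv-1$ and $F=\mu\Phi$, where Lemma 9 is applied with $k=d$, $y_0=0$ and $\kappa=1/2$. Then $C=B$ and $\sup_{v\in C}\langle Fx,x-v\rangle\ge\mu\|\Phi(x)\|/2$. If $\varepsilon<\mu/(12dn)$, an $\varepsilon$-solution yields a zero of $f$, and Lemma 5 applies.

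(ii) The pair $(F,g-\varepsilon/2)$ belongs to $\mathcal P(\varepsilon/2)$. Each of its $\varepsilon/2$-solutions is an $\varepsilon$-solution for $(F,g)$. Apply Lemmas 7 and 8. □

## 4. Numerical Example

Both examples are direct calculations.

**Example 1.** Let $E=\mathbb R$, $\sigma=10^{-12}$, $\varepsilon=10^{-2}$ and

$$g(x)=\sigma(4x-1),\qquad Fx=\min\{x,\tfrac12-x\}.$$

Then $C=[-1,1/4]$, the operator is the identity on $C$, and the only solution of (1) is $0$. The point $z=3/4$ violates the constraint by just $2\cdot10^{-12}$. However, $Fz=-1/4$, so the cut $\{x:(Fz)(x-z)\le0\}=[3/4,\infty)$ removes all of $C$. Algorithm 1 avoids such cuts by using the tolerance $\sigma\eta\approx3.9\cdot10^{-19}$ and then moving toward the origin.

The point $z$ also satisfies (5). This shows how lenient the criterion is under which our lower bounds hold.

**Example 2.** For $\varepsilon\le\varepsilon_p$, formula (11) gives the following lower bounds on the number of queries, rounded down.

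| Space | $\sigma=10^{-12}$ | $\sigma=10^{-18}$ |
|---|---|---|
| $\ell_2$ | $2.5\cdot10^3$ | $2.5\cdot10^6$ |
| $\ell_4$ | $2.1\cdot10^4$ | $2.1\cdot10^8$ |

## 5. Conclusions

When the feasible set is accessible only through linearizations, it matters where the operator is pseudomonotone. Under Assumption 1, in fixed dimension $d\ge3$ and uniformly in the margin $\sigma$, pseudomonotonicity on $C$ lowers the cost only from $\varepsilon^{1-d}$ to $\varepsilon^{2-d}$. In $\ell_p$, $2\le p<\infty$, the cost at a fixed small accuracy grows as $\sigma^{-p/(p+2)}$. Both lower bounds persist under monotonicity within a small fixed distance of $C$. Pseudomonotonicity on the sublevel set $\{x\in B:g(x)\le\varepsilon/2\}$ removes the dependence on $\sigma$.

Our bounds count evaluations, not arithmetic operations. We have not determined whether the additive term $\log^2(1/\varepsilon)$ in Theorem 1 can be reduced to $\log(1/\varepsilon)$, nor the optimal power of $\varepsilon$ in Theorem 2.
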